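\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bigO}{\mathcal O}
\newcommand{\Pd}{\mathcal P_d}
\newcommand{\wn}[1]{\|#1\|_{\Sigma}}

\title{Linear Convergence of the Incremental Gradient Method with Signed Averaging on Analytic Strongly Convex Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incremental gradient (IG) method minimizes a finite sum by stepping along one component gradient at a time, in a fixed cyclic order. On smooth strongly convex sums its iterates come within $\bigO(1/N)$ of the minimizer after $N$ cycles, and in general no closer. We show that a predetermined linear combination of the iterates can be exponentially more accurate. Let the sum be strongly convex, and let the components have locally Lipschitz gradients and be real analytic near the minimizer. Then such a combination, taken along a single run of the unmodified method, has error $\varepsilon$ after $\bigO(\log(1/\varepsilon))$ cycles. The stepsizes are positive, have the form $R/k$, and are chosen from $\varepsilon$ and bounds on the problem constants. For convex quadratic components, the number of cycles is linear in the condition number. Some weights must be negative, but any fixed positive allowance for their total size suffices for $\bigO(\log^3(1/\varepsilon))$ cycles. For the untuned stepsizes $R/k^s$ with rational $s\in(0,1)$ and bounded iterates, weights that are independent of the problem give error at most $\exp(-N^{1-s}/\log N)$ for large $N$. If analyticity is weakened to a Lipschitz $p$-th derivative, $p\ge2$, we obtain the rate $\bigO(N^{-p})$. We prove that no stepsizes, order or output rule can improve this exponent.
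\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),\qquad f(x)=\sum_{i=1}^m f_i(x),
\end{equation}
where the \emph{component functions} $f_i$ are differentiable and $f$ is strongly convex, with constant $c$ and minimizer $x^*$. Regularized regression is the standard example, with one component for each block of data.

The \emph{incremental gradient (IG) method} visits the components in a fixed order. A \emph{cycle} with stepsize $\alpha$ maps a point $x$ to $\Phi_\alpha(x):=y_{m+1}$, where
\begin{equation}\label{eq:inner}
y_1=x,\qquad y_{i+1}=y_i-\alpha\nabla f_i(y_i),\qquad i=1,\dots,m .
\end{equation}
The \emph{outer iterates} are $x^{k+1}=\Phi_{\alpha_k}(x^k)$ for $k\ge k_0$. It will be convenient to allow a starting index $k_0>1$. The same recursion describes stochastic gradient descent on data that have been shuffled once.

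Because the gradients $\nabla f_i(x^*)$ need not vanish, a constant stepsize leaves a bias, and a diminishing stepsize removes it only slowly \cite{Luo91,NB01}. G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{GOP} made this precise for smooth components. They proved that $\|x^k-x^*\|=\bigO(k^{-s})$ for $\alpha_k=R/k^s$ with $0<s\le1$, where $s=1$ requires $R>1/c$. They also gave quadratic examples on which these rates are attained. Later work refined the upper and lower bounds \cite{MKR20,SS20}. Changing the order between cycles improves the dependence on $m$ \cite{GOPRR,LGD22,RLP22}, but not the worst-case exponent of $k$. Indeed, Cha, Lee and Yun \cite{CLY23} proved an $\Omega(k^{-2})$ bound on the objective gap for constant stepsizes, arbitrary permutations and arbitrary nonnegative averaging weights. Linear rates are known for methods that change the update, for instance by aggregating past gradients \cite{BHG07,GOPIAG} or by turning gradually into gradient descent \cite{Ber97}.

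We leave the update \eqref{eq:inner} as it is and change only what is reported at the end. The output is
\begin{equation}\label{eq:output}
\hat x=\sum_k w_kx^k,\qquad \sum_k w_k=1,\qquad W:=\sum_k|w_k| .
\end{equation}
The weights are fixed before the run and may be negative, and $\hat x$ is never fed back into the iteration. The number $W$ bounds the factor by which errors in the iterates are amplified; ordinary averages have $W=1$. Assuming strong convexity of $f$ and locally Lipschitz component gradients, we prove the following, where $N$ counts cycles.

\begin{enumerate}
\item \emph{Linear convergence.} Let the components be real analytic near $x^*$, as in $\ell_2$-regularized linear, logistic or Poisson regression. For each fixed $\theta\in(0,1]$, error $\varepsilon$ is reached with $N=\bigO(\log(1/\varepsilon))$ and $W=\bigO(\varepsilon^{-\theta})$. The weights are explicit. The stepsizes have the form $R/k$ and stay within a factor of three of each other. For convex quadratic components, $N$ matches the iteration bound of gradient descent up to a factor $\bigO(1+\log m)$.

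\item \emph{Very little negative weight is needed.} For analytic components and any fixed $\eta>0$, error $\varepsilon$ is reached with $W\le1+\eta$ and $N=\bigO(\log^3(1/\varepsilon))$. With $W=1$, even two scalar quadratics require $\Omega(1/\varepsilon)$ cycles.

\item \emph{Tuning can be avoided.} The first two results use $\varepsilon$ and bounds on the problem constants. Suppose instead that $\alpha_k=R/k^s$, with any $R>0$ and any rational $s\in(0,1)$, and that the iterates are bounded. For analytic components, weights depending only on $N$ and $s$ turn the rate $N^{-s}$ of \cite{GOP} into $\exp(-N^{1-s}/\log N)$.

\item \emph{The optimal exponent equals the order of smoothness.} If the $p$-th derivatives of the components are Lipschitz near $x^*$, with $p\ge2$, then combining $p$ iterates gives error $\bigO(N^{-p})$ when $\alpha_k=R/k$, $R>p/c$ and the first stepsize is small enough. Already for two convex components in the plane, no procedure that moves by component gradient steps has a better worst-case exponent. This holds for adaptive stepsizes of any size and sign, adaptive orders and arbitrary output rules.
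\end{enumerate}

These results do not make IG faster than gradient descent, and the vector that accumulates \eqref{eq:output} could instead be used to accumulate a full gradient. What they show is that the error of incremental processing can be removed after the run, to an extent determined by smoothness.

Our weights perform Richardson extrapolation, and those in the first result are Salzer's \cite{Salzer,Sidi}. Extrapolation of a fixed order has been used to reduce the bias of stochastic gradient methods with constant stepsize \cite{DDB20}, recently also under reshuffling \cite{EVV26}, and to accelerate several deterministic methods \cite{Bach21}. In \cite{GOPRR}, the leading bias of averaged random reshuffling is estimated and subtracted. Extrapolation of growing order across separate simulations appears in \cite{LKW19,PP18}. Applied to separate constant-stepsize runs of IG, that approach calls for about $\log(1/\varepsilon)$ runs of length $\log(1/\varepsilon)$ each. For quadratics one can also accelerate a run with a very small stepsize by Chebyshev polynomials, in the spirit of \cite{HN90}. Written in the form \eqref{eq:output}, however, this uses weights of size $\varepsilon^{-\Theta(N)}$.

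The new step is to extrapolate along \emph{one} trajectory, to an order proportional to its length. For $\alpha_k=R/k$, the iterates have a formal expansion in powers of $1/k$, which breaks down at degree about $cR$. We take $R$ proportional to $N$ and construct a polynomial of degree proportional to $cR$ that the iterates follow with exponentially small error. Truncating a formal series at such a high order is a familiar device in averaging theory \cite{Nei84}.

\paragraph{Notation.} The norm $\|\cdot\|$ is the Euclidean norm or the induced norm of a linear or multilinear map, and $B(x,r)$ is the closed ball of radius $r$ about $x$. We write
\[
g_i=\nabla f_i(x^*),\qquad G=\sum_{i=1}^m\|g_i\|,\qquad t_k=\sum_{j=k_0}^{k-1}\alpha_j,
\]
and $D>0$ is an upper bound on $\|x^{k_0}-x^*\|$. With $y_i$ as in \eqref{eq:inner}, we set $F(x,\alpha)=\sum_i\nabla f_i(y_i)$. Thus $\Phi_\alpha(x)=x-\alpha F(x,\alpha)$ and $F(x,0)=\nabla f(x)$.

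\section{Preliminaries}

The following assumption is in force throughout. It implies that $\sum_ig_i=0$.

\begin{assumption}\label{as:sc}
The function $f$ is $c$-strongly convex on $\R^n$, and each $\nabla f_i$ is locally Lipschitz.
\end{assumption}

We use a non-asymptotic form of a lemma of Chung \cite{Chung}.

\begin{lemma}\label{lem:chung}
Let $a>t>0$, $\beta\ge0$ and $k_1\ge a$. If $v_k\ge0$ and $v_{k+1}\le(1-a/k)v_k+\beta k^{-t-1}$ for $k\ge k_1$, then $v_k\le Ck^{-t}$ for $k\ge k_1$, where $C=\max\{k_1^tv_{k_1},\,\beta/(a-t)\}$.
\end{lemma}

\begin{proof}
By induction, $v_{k+1}\le Ck^{-t}(1-t/k)\le C(k+1)^{-t}$.
\end{proof}

We say that weights $w_i$ \emph{extrapolate to degree $d$} from nodes $\tau_i$ if $\sum_iw_i\,\pi(\tau_i)=\pi(0)$ for every polynomial $\pi$ of degree at most $d$. Such weights sum to one, and they remain valid when all the nodes are multiplied by the same factor.

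\begin{lemma}\label{lem:weights}
Let $d\ge1$.
\begin{itemize}
\item[$(i)$] If $0<\tau_0<\dots<\tau_d\le a$ and consecutive nodes are at least $h$ apart, then the weights $w_i=\prod_{l\ne i}\tau_l/(\tau_l-\tau_i)$ extrapolate to degree $d$, and $\sum_i|w_i|\le(2ea/(hd))^d$.
\item[$(ii)$] Let $\eta\in(0,1]$, and let $A\ge48d/\eta$ and $A'\ge16Ad^2/\eta$ be integers. There are weights that extrapolate to degree $d$ from the nodes $1/k$, $A\le k\le A'$, and satisfy $\sum_k|w_k|\le1+\eta$.
\end{itemize}
\end{lemma}

Part $(i)$ is Lagrange interpolation, together with the bounds $|w_i|\le(a/h)^d/(i!\,(d-i)!)$ and $d!\ge(d/e)^d$. Part $(ii)$ is proved in Appendix~\ref{app:weights}.

We next describe how the iterates will be compared with a polynomial. Let $\alpha_k=R/k^s$, where $s=b/q\in(0,1]$ and $b,q$ are positive integers. For a real parameter $\nu>0$, put
\[
\rho=R/\nu^s,\qquad z_k=(\nu/k)^{1/q},\qquad \sigma(z)=z\,(1+z^q/\nu)^{-1/q}.
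\]
Then $\alpha_k=\rho z_k^b$ and $z_{k+1}=\sigma(z_k)$. Let $\Pd$ be the space of polynomials $u(z)$ with coefficients in $\R^n$, degree at most $d$ and $u(0)=0$. For $u\in\Pd$ define
\begin{equation}\label{eq:SE}
(Su)(z)=\frac{u(z)-u(\sigma(z))}{\rho z^b},\qquad
E(z)=F\big(x^*+u(z),\rho z^b\big)-(Su)(z).
\end{equation}
These definitions give
\[
x^*+u(z_{k+1})=\Phi_{\alpha_k}\big(x^*+u(z_k)\big)+\alpha_kE(z_k).
\]
Hence the \emph{tracking error} $e_k:=x^k-x^*-u(z_k)$ satisfies
\begin{equation}\label{eq:track}
e_{k+1}=\Phi_{\alpha_k}(x^k)-\Phi_{\alpha_k}\big(x^*+u(z_k)\big)-\alpha_kE(z_k).
\end{equation}
Suppose that, for all $k\ge k_1$, we have $c\alpha_k\le1$ and $\|E(z_k)\|\le\delta$, and that $\Phi_{\alpha_k}$ is $(1-c\alpha_k/2)$-Lipschitz on a set containing both arguments in \eqref{eq:track}. Induction then gives
\begin{equation}\label{eq:track2}
\|e_k\|\le\|e_{k_1}\|\exp\big(-c(t_k-t_{k_1})/2\big)+2\delta/c,\qquad k\ge k_1 .
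\end{equation}
Moreover, if the weights in \eqref{eq:output} extrapolate to degree $d$ from the nodes $z_k$, then
\begin{equation}\label{eq:cancel}
\hat x-x^*=\sum_kw_ke_k .
\end{equation}
The polynomial $u$ is therefore needed only in the analysis.

To make $E$ small, we work with power series $v=\sum_lv_lz^l$ with vector or matrix coefficients, under the complete norm $\wn{v}=\sum_l\|v_l\|$. This norm is submultiplicative. Let $\Pi_d$ denote truncation to degree $d$. Neither $\Pi_d$ nor $I-\Pi_d$ increases the norm, and
\begin{equation}\label{eq:tail}
\Pi_dv=0\quad\Longrightarrow\quad\|v(z)\|\le\wn{v}\,z^d\quad\text{for }0\le z\le1 .
\end{equation}

\begin{lemma}\label{lem:shift}
Suppose that $c\rho\le1$ and $1\le d\le c\rho\nu/8$. If $u$ is a vector polynomial of degree at most $d$ with $u(0)=0$, then $Su$ is a power series without constant term, and $\wn{Su}\le(c/4)\wn{u}$.
\end{lemma}

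\begin{proof}
For $1\le l\le d$ we have $Sz^l=\rho^{-1}z^{l-b}\big(1-(1+z^q/\nu)^{-l/q}\big)$, whose lowest power is $l-b+q\ge1$. Since $d/\nu\le1/8$, the binomial series and Bernoulli's inequality give
\[
\wn{Sz^l}=\frac{(1-1/\nu)^{-l/q}-1}{\rho}\le\frac{(1-d/\nu)^{-1}-1}{\rho}\le\frac{2d}{\rho\nu}\le\frac c4 .\qedhere
\]
\end{proof}

\section{Convergence rate analysis for IG with signed averaging}

\subsection{Rate for quadratic functions}

We begin with convex quadratic components, for which the constants are simplest. Let $P_i\succeq0$ be the Hessian of $f_i$, let $P=\sum_iP_i\succeq cI$, and let $L$ be any number with
\[
L\ge\min\Big\{\sum_i\|P_i\|,\ (1+\log_2m)\|P\|\Big\}.
\]
In this subsection we set
\begin{equation}\label{eq:constQ}
\rho_0=\frac1{5L},\qquad K=D+\frac{2G}c .
\end{equation}
The main estimate is the following. Its constants do not depend on the degree.

\begin{lemma}\label{lem:expand}
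Let the components be convex quadratics, and suppose that
\begin{equation}\label{eq:cond}
\rho\le\rho_0,\qquad 1\le d\le c\rho\nu/8,\qquad k_0\ge\nu .
\end{equation}
Then there is $u\in\Pd$ such that
\begin{equation}\label{eq:expand}
\|x^k-x^*-u(z_k)\|\le K\Big(\exp(-ct_k/2)+(\nu/k_0)^{d/q}\Big),\qquad k\ge k_0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a formula for the cycle.} Let $U$ be the block column with blocks $P_i^{1/2}$, so that $U^TU=P$ and $\|U\|\le\sqrt L$. Let $V$ be the strictly lower block triangular part of $UU^T$. Let $h$ be the block vector with blocks $h_i=P_i^{1/2}\sum_{l<i}g_l$.

Start a cycle at $x^*+v$, and put $\omega_i=P_i^{1/2}(y_i-x^*)$. Then $\nabla f_i(y_i)=g_i+P_i^{1/2}\omega_i$, and \eqref{eq:inner} gives $\omega=Uv-\alpha h-\alpha V\omega$. Since $\sum_ig_i=0$,
\begin{equation}\label{eq:Fquad}
F(x^*+v,\alpha)=U^T(I+\Theta)(Uv-\alpha h),\qquad\Theta=(I+\alpha V)^{-1}-I .
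\end{equation}

The vector $h$ is a sum over $l$ of the vectors $Ug_l$ with some blocks set to zero. Hence $\|h\|\le\sqrt L\,G$. We also have $\|V\|\le L$. On the one hand, $\|V\|^2\le\sum_{l<i}\|P_i\|\|P_l\|\le(\sum_i\|P_i\|)^2$. On the other hand, repeated halving of the index set writes $V$ as a sum of $\lceil\log_2m\rceil$ matrices, each consisting of submatrices of $UU^T$ on disjoint rows and columns. Each of these has norm at most $\|P\|$. (This is the usual bound for triangular truncation; compare \cite{OZ15}.)

It follows that $\|\Theta\|\le1/4$ for $0\le\alpha\le\rho_0$. Likewise $\wn{\Theta}\le\sum_{l\ge1}(\rho L)^l\le1/4$ when $\alpha$ is the series $\rho z^b$.

\emph{Step 2: contraction.} For $0\le\alpha\le\rho_0$,
\[
\|v-\alpha U^T(I+\Theta)Uv\|^2\le\|v\|^2-\alpha\Big(\frac32-\frac{25}{16}\alpha L\Big)\|Uv\|^2\le(1-c\alpha)\|v\|^2 .
\]
Thus $\Phi_\alpha$ is $(1-c\alpha/2)$-Lipschitz on $\R^n$.

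\emph{Step 3: construction of $u$.} Put $\alpha=\rho z^b$. By \eqref{eq:Fquad}, the condition $\Pi_dE=0$ says that $u$ is a fixed point of
\[
\Psi(u)=\Pi_dP^{-1}\big(Su-U^T\Theta Uu+\alpha U^T(I+\Theta)h\big).
\]
This map sends $\Pd$ to itself. Give $\Pd$ the norm $\wn{Uu}$. The matrix $UP^{-1}U^T$ is an orthogonal projector, and $\|UP^{-1}v\|\le\|Uv\|/c$. Also $USu=S(Uu)$. By Lemma~\ref{lem:shift}, $\Psi$ is therefore Lipschitz with constant $1/4+1/4$. Furthermore,
\[
\wn{U\Psi(0)}\le\tfrac54\rho\sqrt L\,G\le G/(4\sqrt L).
\]
So $\Psi$ has a fixed point $u$ with $\wn{Uu}\le G/(2\sqrt L)$, and hence $\wn{u}\le G/(2\sqrt{cL})\le G/(2c)$. For this $u$,
\[
\wn{E}\le\frac54\sqrt L\Big(\frac G{2\sqrt L}+\frac G{5\sqrt L}\Big)+\frac c4\cdot\frac G{2c}=G .
\]
By \eqref{eq:tail}, $\|E(z_k)\|\le G(\nu/k_0)^{d/q}$ for $k\ge k_0$. Since $\|e_{k_0}\|\le D+G/(2c)$, the claim follows from \eqref{eq:track2} with $k_1=k_0$.
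\end{proof}

\begin{theorem}\label{thm:quad}
Let the components be convex quadratics, let Assumption~\ref{as:sc} hold, and let $\rho_0$ and $K$ be given by \eqref{eq:constQ}.
\begin{itemize}
\item[$(i)$] Let $d\ge1$ be an integer, let $0<\lambda\le1/34$, and put $\Delta=\lceil4\log(1/\lambda)/(\lambda c\rho_0)\rceil$. Run IG for $2d\Delta$ cycles from the index $k_0=d\Delta$, with $\alpha_k=\lambda\rho_0k_0/k$. Then the output
\begin{equation}\label{eq:salzer}
\hat x=\sum_{i=0}^d\frac{(-1)^{d-i}(2d+i)^d}{i!\,(d-i)!}\;x^{(2d+i)\Delta}
\end{equation}
satisfies $\|\hat x-x^*\|\le2K(17\lambda)^d$ and $W\le17^d$.

\item[$(ii)$] Let $d\ge1$ be an integer and let $\eta\in(0,1]$. Run IG with $\alpha_k=8d/(ck)$ from the index $k_0=\lceil16d/(c\rho_0)+24d/\eta\rceil$ to the index $k'=\lceil32k_0d^2/\eta\rceil$. There are weights, depending only on $d$, $k_0$ and $k'$, such that
\[
\|\hat x-x^*\|\le4K\,2^{-d},\qquad W\le1+\eta .
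\]

\item[$(iii)$] Let $s\in(0,1)$ be rational and let $R>0$. Run IG from the index $1$ with $\alpha_k=R/k^s$, and suppose that the outer iterates are bounded. There are weights on $x^1,\dots,x^N$, depending only on $N$ and $s$, such that for all sufficiently large $N$,
\[
\|\hat x-x^*\|\le\exp\big(-N^{1-s}/\log N\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use only \eqref{eq:cancel} and the fact that \eqref{eq:cond} implies \eqref{eq:expand}. In the first two parts $b=q=1$, and $t_k\ge R/2$ for $k\ge2k_0$.

$(i)$ Take $\nu=\lambda k_0$, so that $\rho=\rho_0$. The choice of $\Delta$ gives
\[
cR=c\rho\nu\ge4d\log(1/\lambda)\ge8d,
\]
so \eqref{eq:cond} holds. For $k\ge2k_0$ we obtain $\|e_k\|\le K(\exp(-cR/4)+\lambda^d)\le2K\lambda^d$. The Lagrange weights for the nodes $1/((2d+i)\Delta)$ are $w_i=\prod_{l\ne i}(2d+i)/(i-l)$. These are the weights in \eqref{eq:salzer}, and $W\le(3d)^d2^d/d!\le(6e)^d\le17^d$. Now apply \eqref{eq:cancel}.

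$(ii)$ Take $\nu=8d/(c\rho_0)$. Then $\rho=\rho_0$, condition \eqref{eq:cond} holds, and $\nu/k_0\le1/2$. For $k\ge2k_0$ we obtain $\|e_k\|\le K(\exp(-2d)+2^{-d})\le2K2^{-d}$. Use the weights of Lemma~\ref{lem:weights}$(ii)$ with $A=2k_0$ and $A'=k'$.

$(iii)$ Take $D\ge\sup_k\|x^k-x^*\|$ and write $s=b/q$ in lowest terms. Put $d=\lceil N^{1-s}/\log N\rceil$, and define $\nu$ by $cR\nu^{1-s}=8d$. As $N\to\infty$ we have $\nu\to\infty$, $\nu/N\to0$ and $\rho\to0$. For large $N$, condition \eqref{eq:cond} therefore holds for the part of the run that starts at $k_0=\lceil N/4\rceil$.

Let $\Delta=\lfloor N/(2d)\rfloor$, which is at least $N/(4d)$ for large $N$. Use the iterates with indices $N-i\Delta$, $0\le i\le d$, and the Lagrange weights for the nodes $(N/(N-i\Delta))^{1/q}$. These nodes are proportional to the corresponding $z_k$. They lie in $[1,2]$ and are at least $1/(4qd)$ apart, so $W\le(16eq)^d$ by Lemma~\ref{lem:weights}$(i)$. All the indices used are at least $N/2$, and so they have $t_k\ge RN^{1-s}/5$ for large $N$. Hence
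\[
\|\hat x-x^*\|\le K(16eq)^d\Big(\exp(-cRN^{1-s}/10)+(4\nu/N)^{d/q}\Big).
\]
Since $N^{1-s}/d\to\infty$ and $\nu/N\to0$, the right-hand side is eventually at most $\exp(-d)$.
\end{proof}

\begin{corollary}\label{cor:linear}
In the setting of Theorem~\ref{thm:quad}, let $\theta\in(0,1]$ and $\varepsilon\in(0,1/2]$. The output \eqref{eq:salzer} achieves $\|\hat x-x^*\|\le2K\varepsilon$ and $W\le17\varepsilon^{-\theta}$ within
\[
N\le\frac{C_\theta}{c\rho_0}\log\frac1\varepsilon
\]
cycles, where $C_\theta$ depends only on $\theta$.
\end{corollary}

\begin{proof}
Take $\lambda=17^{-1-1/\theta}$ and $d=\lceil\theta\log(1/\varepsilon)/\log17\rceil$ in part $(i)$.
\end{proof}

For quadratics this is $\bigO((L/c)\log(1/\varepsilon))$ cycles. The stepsizes and weights depend only on $c$, $L$, $\theta$ and $\varepsilon$. We have not tried to optimize the numerical constants.

\subsection{Rate for analytic component functions}

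From here on, the upper bounds do not require convex components. Let $L_i>0$ be a Lipschitz constant of $\nabla f_i$ on $B(x^*,2D)$, and let $L=\sum_iL_i\ge c$. We first record a version of the basic recursion of \cite{GOP}, which brings the iterates near $x^*$. Bounds with $G$ in the denominator are omitted when $G=0$.

\begin{lemma}\label{lem:global}
Let $\rho_1=\min\{c/(32L^2),\,cD/(16LG)\}$. If $0\le\alpha\le\rho_1$ and $\|x-x^*\|\le D$, then
\begin{equation}\label{eq:global}
\|\Phi_\alpha(x)-x^*\|\le(1-c\alpha/2)\|x-x^*\|+2\alpha^2LG\le D .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=x-x^*$ and $\beta=2\alpha(G+L\|v\|)\le D$. If $\|y_l-x\|\le\beta$ for $l\le i$, then these points lie in $B(x^*,2D)$, and
\[
\|y_{i+1}-x\|\le\alpha\big(G+L(\|v\|+\beta)\big)\le\beta .
\]
So all inner iterates are within $\beta$ of $x$, and $\|F(x,\alpha)-\nabla f(x)\|\le L\beta$. Strong convexity gives
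\[
\|v-\alpha\nabla f(x)\|\le(1-2c\alpha+\alpha^2L^2)^{1/2}\|v\|\le(1-c\alpha+\alpha^2L^2/2)\|v\| .
\]
Adding $\alpha L\beta$ and using $\alpha L^2\le c/32$ proves the first inequality. The second follows from $2\alpha LG\le cD/8$.
\end{proof}

\begin{assumption}\label{as:an}
There is $r\in(0,D]$ such that, for all $i$ and all $\|v\|<r$,
\[
\nabla f_i(x^*+v)=g_i+\sum_{l\ge1}A_{i,l}[v,\dots,v],
\]
where $A_{i,l}$ is an $l$-linear map with $\|A_{i,l}\|\le L_ir^{1-l}$.
\end{assumption}

This holds for some $r$ whenever the components are real analytic near $x^*$. We now set
\begin{equation}\label{eq:constA}
r_0=\frac{cr}{128L},\qquad\rho_0=\min\Big\{\frac c{32L^2},\ \frac{cr_0}{16LG}\Big\},\qquad K=4D .
\end{equation}

\begin{theorem}\label{thm:analytic}
Under Assumptions~\ref{as:sc} and~\ref{as:an}, the three conclusions of Theorem~\ref{thm:quad} and the conclusion of Corollary~\ref{cor:linear} hold with $\rho_0$ and $K$ given by \eqref{eq:constA}. In particular, for fixed $\theta\in(0,1]$ and any $\varepsilon\in(0,1/2]$, the output \eqref{eq:salzer} achieves $\|\hat x-x^*\|\le8D\varepsilon$ and $W\le17\varepsilon^{-\theta}$ after
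\[
\bigO\bigg(\frac{L^2}{c^2}\Big(1+\frac G{cr}\Big)\log\frac1\varepsilon\bigg)
\]
cycles.
\end{theorem}

\begin{proof}
It suffices to show that \eqref{eq:cond} implies \eqref{eq:expand} with the new constants. Write $P_i=A_{i,1}$ and $P=\sum_iP_i$, so that $cI\preceq P\preceq LI$. Put $H_i(v)=\sum_{l\ge1}A_{i,l}[v,\dots,v]$.

\emph{Step 1: the cycle acting on power series.} The multilinear maps extend to power series by the Cauchy product, with the same bounds in the norm $\wn{\cdot}$. This extension commutes with evaluation at $z\in[0,1]$. We have $\sum_{l\ge2}lt^{l-1}\le4t$ for $0\le t\le1/4$. So, for $\wn{v},\wn{v'}\le2r_0$,
\begin{equation}\label{eq:Hi}
\wn{H_i(v)-H_i(v')-P_i(v-v')}\le\frac{8L_ir_0}r\wn{v-v'} .
\end{equation}
In particular, $H_i$ is $2L_i$-Lipschitz on this ball.

Let $\alpha=\rho z^b$ and $\wn{v}\le r_0$. Define $v_1=v$ and $v_{i+1}=v_i-\alpha(g_i+H_i(v_i))$. By induction,
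\[
\wn{v_i-v}\le\rho(G+4Lr_0)\le r_0,
\]
so \eqref{eq:Hi} applies to all the $v_i$. The series $\mathcal F(v):=\sum_iH_i(v_i)$ takes the value $F(x^*+v(z),\rho z^b)$ at $z\in[0,1]$.

For a second series $v'$ with $\wn{v'}\le r_0$, the Lipschitz bounds give
\[
\wn{v_i-v_i'}\le\exp(2\rho L)\wn{v-v'}\le2\wn{v-v'},\qquad
\wn{(v_i-v_i')-(v-v')}\le4\rho L\wn{v-v'} .
\]
Combining these with \eqref{eq:Hi},
\begin{equation}\label{eq:nearlin}
\wn{\mathcal F(v)-\mathcal F(v')-P(v-v')}\le\Big(\frac{16Lr_0}r+4\rho L^2\Big)\wn{v-v'}\le\frac c4\wn{v-v'} .
\end{equation}
For $v=0$ we have $\max_i\wn{v_i}\le\rho(G+2L\max_i\wn{v_i})$, so that $\max_i\wn{v_i}\le2\rho G$. Therefore
\begin{equation}\label{eq:F0}
\wn{\mathcal F(0)}\le4\rho LG\le cr_0/4 .
\end{equation}
Finally, apply \eqref{eq:nearlin} to constant series and evaluate at $z_k$. Since $\|I-\alpha_kP\|\le1-c\alpha_k$, the map $\Phi_{\alpha_k}$ is $(1-c\alpha_k/2)$-Lipschitz on $B(x^*,r_0)$ for every $k\ge k_0$.

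\emph{Step 2: construction of $u$.} On the ball $\{u\in\Pd:\wn{u}\le r_0/2\}$, define
\[
\Psi(u)=P^{-1}\Pi_d\big(Su-\mathcal F(u)+Pu\big).
\]
The constant term of $\mathcal F(u)$ is $F(x^*,0)=0$, so $\Psi(u)\in\Pd$. By Lemma~\ref{lem:shift} and \eqref{eq:nearlin}, $\Psi$ is $1/2$-Lipschitz. By \eqref{eq:F0}, $\wn{\Psi(0)}\le r_0/4$. Thus $\Psi$ maps the ball to itself and has a fixed point $u$. For this $u$ we have $\Pi_dE=0$, and hence
\[
\wn{E}=\wn{(I-\Pi_d)(\mathcal F(u)-Pu-Su)}\le\frac{cr_0}4+\frac c2\wn{u}\le\frac{cr_0}2 .
\]
By \eqref{eq:tail}, $\|E(z_k)\|\le(cr_0/2)(\nu/k_0)^{d/q}$ for $k\ge k_0$.

\emph{Step 3: tracking.} Put $D_k=D\exp(-ct_k/2)$. Since $\rho_0\le\rho_1$, Lemma~\ref{lem:global} gives
\[
\|x^k-x^*\|\le D_k+4\rho LG/c\le D_k+r_0/4 .
\]
Let $k_1$ be the first index with $D_{k_1}\le r_0/2$. We have $D_{k_0}\ge r_0$ and $D_{k+1}\ge D_k/2$, so $D_k\ge r_0/4$ for $k\le k_1$. For these $k$,
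\[
\|e_k\|\le D_k+r_0/4+r_0/2\le4D_k .
\]
For $k\ge k_1$, both $x^k$ and $x^*+u(z_k)$ lie in $B(x^*,r_0)$. Then \eqref{eq:track2} gives $\|e_k\|\le4D_k+r_0(\nu/k_0)^{d/q}$. This proves \eqref{eq:expand} with $K=4D$.
\end{proof}

\begin{remark}
Parts $(i)$ and $(ii)$ do not assume bounded iterates. In part $(iii)$, boundedness is automatic if the component gradients are globally Lipschitz, as they are for quadratics and for regularized logistic regression. Indeed, the first inequality in \eqref{eq:global} then holds for every $x$ as soon as $\alpha_k\le c/(32L^2)$.
\end{remark}

\subsection{Rate for finitely differentiable component functions}

With finitely many derivatives, the same comparison works at a fixed degree.

\begin{assumption}\label{as:p}
There are an integer $p\ge2$ and constants $r,M>0$ such that, on $B(x^*,r)$, the derivatives of each $f_i$ of orders $2,\dots,p$ exist and are bounded by $M$, and the $p$-th derivative is $M$-Lipschitz.
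\end{assumption}

\begin{theorem}\label{thm:p}
Let Assumptions~\ref{as:sc} and~\ref{as:p} hold. Run IG with $\alpha_k=R/k$, where $R>p/c$, from an index $k_0\ge R/\rho_1$. Then for every integer $\Delta\ge k_0$,
\[
\bigg\|\sum_{i=1}^p\frac{(-1)^{p-i}\,i^{p-1}}{(i-1)!\,(p-i)!}\;x^{i\Delta}-x^*\bigg\|\le\frac C{\Delta^p},
\]
where $C$ depends only on $p,m,c,L,G,D,r,M,R$ and $k_0$. Thus $N$ cycles give error $\bigO(N^{-p})$.
\end{theorem}

For example, when the Hessians are Lipschitz, $2x^{2k}-x^k$ converges at the rate $k^{-2}$. Setting $p=1$ formally gives the rate and the stepsize threshold of \cite{GOP}.

\begin{proof}
All implied constants depend only on the listed quantities. Since $cR/2>1$, Lemmas~\ref{lem:global} and~\ref{lem:chung} give $\|x^k-x^*\|=\bigO(1/k)$.

The map $F$ is built from the component gradients by composition. Near $(x^*,0)$ it therefore has $p-1$ derivatives in $(x,\alpha)$, and the last of them is Lipschitz. Let $\widehat F(v,\alpha)$ be its Taylor polynomial of degree $p-1$, where $v=x-x^*$. The remainder is $\bigO((\|v\|+|\alpha|)^p)$. The polynomial $\widehat F$ has no constant term, and its derivative in $v$ at the origin is $P=\nabla^2f(x^*)$.

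Use \eqref{eq:SE} with $\nu=R$ and $b=q=1$, so that $z=\alpha$. Then
\[
S\alpha^l=\alpha^{l-1}\big(1-(1+\alpha/R)^{-l}\big)=(l/R)\alpha^l+\bigO(\alpha^{l+1}).
\]
For $u=\sum_{l=1}^{p-1}u_l\alpha^l$, the coefficient of $\alpha^l$ in $\widehat F(u,\alpha)-Su$ is $(P-(l/R)I)u_l$ plus a term that depends on $u$ only through $u_1,\dots,u_{l-1}$. For $l\le p-1$ we have $P-(l/R)I\succeq I/R$. We can therefore choose $u_1,\dots,u_{p-1}$ in turn so that these coefficients vanish. This gives $E(\alpha)=\bigO(\alpha^p)$.

Both $x^k$ and $x^*+u(\alpha_k)$ are within $\bigO(1/k)$ of $x^*$. For large $k$, on the segment between them, $\partial_xF(\cdot,\alpha_k)=P+\bigO(1/k)$. Hence \eqref{eq:track} gives
\[
\|e_{k+1}\|\le\Big(1-\frac{cR}k+\bigO(k^{-2})\Big)\|e_k\|+\bigO(k^{-p-1}).
\]
Lemma~\ref{lem:chung}, with $a=(cR+p)/2$ and $t=p$, yields $\|e_k\|=\bigO(k^{-p})$. The stated weights are the Lagrange weights for the nodes $1/(i\Delta)$, $1\le i\le p$, so \eqref{eq:cancel} completes the proof.
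\end{proof}

\subsection{Lower bounds}

We show that negative weights, the linear dependence on $L/c$, and the exponent $p$ are each unavoidable in a suitable sense. The first fact follows from the example used in \cite{GOP,Luo91}.

\begin{proposition}\label{prop:convex}
Let $f_1(x)=(x-1)^2/2$ and $f_2(x)=(x+1)^2/2$. Run IG for $N$ cycles from the point $-1$, with arbitrary real stepsizes $\alpha_k$. Then every output with $W=1$ satisfies $|\hat x-x^*|\ge1/(N+1)$.
\end{proposition}

\begin{proof}
Here $x^*=0$ and $\Phi_\alpha(x)=(1-\alpha)^2x-\alpha^2$. For $y>0$, minimizing over $\alpha$ gives $-\Phi_\alpha(-y)\ge y/(1+y)$. So the iterate after $j$ cycles is at most $-1/(j+1)$. If $W=1$, then $\hat x$ is a convex combination of these iterates.
\end{proof}

Next, for stepsizes in the usual range and weights of the size allowed in Corollary~\ref{cor:linear}, the bound for quadratics has the right order.

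\begin{proposition}\label{prop:kappa}
Let $L\ge2c$ and $0<\varepsilon\le10^{-9}$. Fix $N$ stepsizes with $|\alpha_k|\le2/L$ and weights with $W\le17/\varepsilon$. Suppose that, starting from the point $1$, the output satisfies $|\hat x|\le\varepsilon$ on each one-component problem $f(x)=\mu x^2/2$ with $c\le\mu\le2c$. Then $N\ge\gamma(L/c)\log(1/\varepsilon)$, where $\gamma>0$ is an absolute constant.
\end{proposition}

\begin{proof}
The output is the polynomial $\pi(\mu)=\sum_kw_k\prod_{j<k}(1-\alpha_j\mu)=\sum_l\pi_l\mu^l$, and $\pi(0)=1$. Put $\Lambda=22\cdot11^2$. Then
\[
\sum_l|\pi_l|(\Lambda c)^l\le Q:=W\exp(2N\Lambda c/L).
\]
Let $d=\lfloor\log_{11}(1/(2\varepsilon))\rfloor$. On $[c,2c]$, the truncation of $\pi$ to degree $d$ is bounded by $\varepsilon+Q(2/\Lambda)^d$. Extrapolate it to zero from the nodes $c(1+i/d)$. By Lemma~\ref{lem:weights}$(i)$ and $4e\le11$,
\[
1\le11^d\big(\varepsilon+Q(2/\Lambda)^d\big)\le\tfrac12+Q\,11^{-2d}.
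\]
Since $11^d\ge1/(22\varepsilon)$, this gives $\exp(2N\Lambda c/L)\ge1/(34\cdot22^2\varepsilon)\ge\varepsilon^{-1/2}$.
\end{proof}

The last bound allows much more freedom than IG has. A \emph{$T$-step procedure} starts at the origin and makes $T$ updates of the form $x\mapsto x-\alpha\nabla f_i(x)$. It then outputs an arbitrary point. Each index $i$, each stepsize $\alpha\in\R$ and the output may be randomized. They may also depend on the values and all existing derivatives of all components at the points visited so far.

\begin{theorem}\label{thm:lower}
For every integer $p\ge2$ there are a constant $\gamma_p>0$ and a family of problems with $m=n=2$ and convex $C^2$ components, with the following properties. The problems satisfy Assumptions~\ref{as:sc} and~\ref{as:p} with common bounds $c,L,G,D,r,M$. For every $T\ge1$ and every $T$-step procedure, some problem in the family has
\[
\mathbb E\|\hat x-x^*\|\ge\gamma_pT^{-p}.
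\]
\end{theorem}

\begin{proof}
Write $x=(\xi,\zeta)$ and $\xi_+=\max\{\xi,0\}$, and let
\begin{equation}\label{eq:hard}
f_1(\xi,\zeta)=\exp\big(\xi_+^3/3-\zeta\big),\qquad f_2(\xi,\zeta)=\exp\big(\zeta_+^3/3-\xi\big).
\end{equation}
These functions are convex and $C^2$. Appendix~\ref{app:example} shows that their sum is strongly convex on $\R^2$, with minimizer $x^*=(1,1)$.

We first show that no sequence of steps approaches $x^*$ quickly. Put $\chi=\xi_+\zeta_+$. A step on $f_1$ leads to $(\xi',\zeta')=(\xi-\beta\xi_+^2,\ \zeta+\beta)$ for some real $\beta$. If the new value $\chi'$ is positive, then $\xi>0$ and
\[
\chi'=(1-\beta\xi)(\xi\zeta+\beta\xi),
\]
where both factors are positive. Their sum is $1+\xi\zeta\le1+\chi$. Hence $\chi'\le((1+\chi)/2)^2$ in all cases. By symmetry the same holds for a step on $f_2$.

Initially $\chi=0$. Since $(1-\frac1{2(t+1)})^2\le1-\frac1{t+2}$, induction gives $\chi\le1-\frac1{t+1}$ after $t$ steps. Let $\delta=1/(2(T+1))$. On $B(x^*,\delta)$ we have $\chi\ge(1-\delta)^2>1-\frac1{T+1}$. So no $T$-step procedure visits this ball.

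Now fix a $C^\infty$ function $\psi$ supported in $B(0,1/2)$, with $\|\nabla\psi(0)\|=1$. Replace $f_1$ by
\[
\tilde f_1(x)=f_1(x)+\gamma\,\delta^{p+1}\psi\big((x-x^*)/\delta\big).
\]
The derivatives of the added term up to order $p+1$ are $\bigO(\gamma)$, uniformly in $T$. The Hessian of $f_1$ is positive definite on $B(x^*,1/4)$. Hence, for a small $\gamma>0$ independent of $T$, the function $\tilde f_1$ is convex and the new sum is strongly convex with a constant independent of $T$.

The new minimizer $\tilde x^*$ lies in $B(x^*,\delta/2)$, because the gradient is unchanged and nonzero outside this ball. All the components are $C^\infty$ on $B(x^*,1/2)$. So the original and perturbed problems satisfy the assumptions with common bounds, with $D=2$ and $r=1/4$. The new sum has a gradient of norm $\gamma\delta^p$ at $x^*$, and therefore $\|\tilde x^*-x^*\|\ge\gamma\delta^p/L$.

The two problems agree in a neighborhood of every point that the procedure visits on \eqref{eq:hard}. For each outcome of its random choices, the procedure thus makes the same steps and gives the same output on both. Its two expected errors add up to at least $\gamma\delta^p/L$.
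\end{proof}

\begin{remark}
The components \eqref{eq:hard} are analytic near $x^*$, so Theorem~\ref{thm:analytic} applies to them. On this one problem, no choice of order or real stepsizes brings an iterate within $1/(2T+2)$ of $x^*$ in $T$ steps. Yet the combination \eqref{eq:salzer} of iterates from a $T$-step run has error $\exp(-\Omega(T))$.
\end{remark}

\section{Conclusion}

On strongly convex sums, the $1/k$ barrier for IG limits the iterates but not what can be computed from them. A fixed signed average attains the optimal rate $N^{-p}$ when the components have Lipschitz $p$-th derivatives near the solution. When they are analytic there, it attains a linear rate with stepsizes tuned to the horizon, and a stretched exponential rate with untuned stepsizes.

We have not determined the best trade-off between the number of cycles and the size of the weights. In particular, we do not know whether $\log^3(1/\varepsilon)$ is optimal for bounded $W$. Our upper bounds also rely on using the same order in every cycle, and they do not cover random reshuffling.

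\appendix

\section{Proof of Lemma~\ref{lem:weights}$(ii)$}\label{app:weights}

We use three classical inequalities for a real polynomial $Q$ of degree at most $l$; see \cite{BE95}. If $|Q|\le1$ on $[0,1]$, then $|Q'|\le2l^2$ on $[0,1]$ (Markov) and $|Q'(y)|\le l/\sqrt{y(1-y)}$ on $(0,1)$ (Bernstein). If $|Q|\le1$ on $[0,1/2]$, then $|Q|\le(3+\sqrt8)^l\le6^l$ on $[0,1]$ (Chebyshev).

Rescale the nodes to $A/k$, $A\le k\le A'$. By the Hahn--Banach theorem, it suffices to prove that $|\pi(0)|\le1+\eta$ for every nonzero polynomial $\pi$ of degree at most $d$ with $|\pi|\le1$ at the nodes.

Put $Q(y)=\pi(y)(1-y)^d$. This polynomial has degree at most $2d$ and is bounded by one at the nodes. Let $Z=|Q(y_*)|$ be the maximum of $|Q|$ on $[0,1]$. Then $|\pi|\le2^dZ$ on $[0,1/2]$, and so $|\pi|\le12^dZ$ on $[0,1]$. It follows that $Z\le(12(1-y_*))^dZ$, that is, $y_*\le11/12$.

Suppose first that $y_*\le A/A'$. Then the node $A/A'$ is within $\eta/(16d^2)$ of $y_*$. Markov's inequality gives $|Q'|\le8d^2Z$, and hence $Z\le1+\eta Z/2$.

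Otherwise, choose $k$ with $A\le k<A'$ and $A/(k+1)\le y_*\le A/k$. The node $y=A/k$ satisfies $y-y_*\le y_*/A$. Since $A\ge48$, we also have $y\le15/16$. On $[y_*,y]$, Bernstein's inequality gives $|Q'|\le8dZ/\sqrt{y_*}$. Hence $Z\le1+8dZ/A\le1+\eta Z/2$.

In both cases $|\pi(0)|=|Q(0)|\le Z\le(1-\eta/2)^{-1}\le1+\eta$. \qed

\section{Strong convexity of the example \eqref{eq:hard}}\label{app:example}

The Hessian of $f_1$ is
\[
\nabla^2f_1=f_1\cdot\begin{pmatrix}\xi_+^4+2\xi_+&-\xi_+^2\\-\xi_+^2&1\end{pmatrix}\succeq0 ,
\]
and it is positive definite when $\xi>0$. By symmetry, it suffices to bound $\nabla^2(f_1+f_2)$ from below when $\xi\ge\zeta$.

If $\xi\ge1/2$, the displayed matrix has determinant $2\xi$ and trace $\xi^4+2\xi+1$. The least eigenvalue of $\nabla^2f_1$ is therefore at least
\[
\frac{2\xi\exp(\xi^3/3-\xi)}{\xi^4+2\xi+1}.
\]
This function is continuous and positive on $[1/2,\infty)$ and tends to infinity. So it has a positive lower bound.

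If $\xi\le1/2$, then also $\zeta\le1/2$, and both $f_1$ and $f_2$ are at least $e^{-1/2}$. Thus
\[
\nabla^2(f_1+f_2)\succeq e^{-1/2}J^TJ,\qquad J=\begin{pmatrix}\xi_+^2&-1\\-1&\zeta_+^2\end{pmatrix}.
\]
The matrix $J$ is within $1/4$ of an orthogonal matrix, so $J^TJ\succeq\frac9{16}I$.

Hence the sum is strongly convex on $\R^2$. Its gradient at $(1,1)$ is $e^{-2/3}\big((1,-1)+(-1,1)\big)=0$, so $x^*=(1,1)$.

\end{document}
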